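# Robust Reversible Information Embedding: The Capacity Region When the Better Channel Is Deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In information embedding (IE), a message is written into a host signal under a distortion constraint. The embedding is robust and reversible if the message survives a noisy attack and the host can be restored exactly from an unattacked copy. This is an instance of degraded broadcast channel (BC) IE with host recovery only at the better decoder, for which Kotagiri and Laneman gave inner and outer bounds that do not meet.

This paper first treats finite alphabets, an i.i.d. host, a deterministic better channel, and an arbitrary known memoryless attack on its output. The inner bound is shown to be the capacity region, apart from the degenerate case in which no positive rate survives the attack. The result extends to a worse decoder that must recover a letterwise function of the host, and a strong converse holds when excess distortion counts as failure. The converse replaces the joint law induced by a code with a maximum-entropy coupling.

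This paper also treats a uniformly quantized Gaussian host with squared-error distortion, a noiseless better channel and an additive Gaussian attack. The limit of the capacity region as the quantization becomes fine is found explicitly. In contrast to dirty paper coding, the largest robust rate in this limit tends to zero as the host variance grows.

## I. Introduction

Information embedding (IE) conveys a message by making small changes to a host signal [1], [2]. Since the encoder sees the host in advance, IE is a form of coding for channels with non-causal state [3], [4]. In archival, medical and forensic applications, two things are often required of the same marked signal. An intact copy should return the original host bit for bit, and a processed copy should still reveal the message. Many schemes have been designed for this task, known as robust reversible watermarking [5]–[7]. We ask what rates such schemes can achieve.

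### A. Forms of IE

Let $S$ be the host, $X$ the embedded signal, and $Z$ the output of a memoryless attack on $X$. All maxima below are subject to $\mathbb{E}d(S,X)\le\Delta$.

In *irreversible* IE, only the message is decoded from $Z^n$. The capacity is [2], [3]

$$\max_{p(u,x|s)}\,[I(U;Z)-I(U;S)]. \tag{1}$$

In *reversible* IE, the message and the host are decoded from the same sequence. The capacity is $\max[H(X)-H(S)]$ without an attack and $\max[I(X;Z)-H(S)]$ with one, when these quantities are positive [8], [9].

In *robust reversible* IE, as the term is used here, the message is decoded from $Z^n$ and the host from $X^n$. The two decoders form a degraded broadcast channel (BC).

Kotagiri and Laneman [10] studied IE over a general degraded BC $p(y|x,s)p(z|y)$. They found the capacity region when the worse decoder recovers the host. When only the better decoder does so, which is their Case $B'$, they obtained an inner bound with one auxiliary random variable and an outer bound with two. Robust reversible IE is Case $B'$ with $Y=X$.

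Two neighboring problems have been solved. Steinberg [11] found the capacity region when the better decoder is given the host. For a deterministic better channel without host recovery, the region was found by Khosravi-Farsani and Marvasti [12] and, without degradedness, by Lapidoth and Wang [13]. In the latter problem the host can be revealed to the deterministic receiver at no gain. Revealing it in Case $B'$ would remove the requirement under study. To our knowledge, the capacity for a general attack has not been determined even when $Y=X$.

### B. Summary of Results

*1) Semideterministic BC IE:* Section II considers finite alphabets, $Y=\phi(X,S)$, and any $p(z|y)$.

- **Capacity region:** The inner bound of [10] is the capacity region whenever it allows the worse decoder a positive rate (Theorem 1). In particular, the robust reversible capacity, when positive, is (1) with the single extra constraint $H(X|U)\ge H(S|U)$.
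- **A common auxiliary:** Two different $n$-letter entropy differences can be single-letterized with the same auxiliary random variable (Theorem 2). This is the main step.
- **Strong converse:** Outside the region, the probability of decoding correctly while meeting the distortion constraint tends to zero (Theorem 3).

Theorem 2 rests on the additivity, over products of channels, of the maximum of $\alpha H(Y)+(1-\alpha)H(S)-H(Z)$ minus a linear cost. Reducing a converse to such a statement is a standard method [14], [15]. However, functionals with two positive entropy terms and one negative term are not additive for general channels, as Nair and Yazdanpanah showed for three-receiver BCs [16]. Here the functional depends only on four pair marginals that form a cycle. We maximize entropy with these marginals fixed and apply the chain rule afterwards. Creating conditional independence in this way is a device from the theory of information inequalities [17], [18]. What we add is the four-cycle argument and its use in a converse.

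*2) Gaussian BC IE:* Section III considers a quantized Gaussian host of variance $Q$, squared-error distortion, $Y=X$, and Gaussian noise of variance $N$. Theorem 4 gives the limit of the capacity region under fine quantization. The largest robust rate in this limit is

$$C_{\mathrm G}=\max_{0\le\rho<1}\ \frac12\log\frac{Q+\Delta+N+2\rho\sqrt{Q\Delta}}{Q+N/(1-\rho^2)}. \tag{2}$$

The converse combines Costa's dirty paper bound [4] with his entropy power inequality [19].

### C. Notation

Capital letters denote random variables, and calligraphic letters denote their alphabets. We write $X^n=(X_1,\dots,X_n)$ and $\bar\alpha=1-\alpha$. Entropy, differential entropy and mutual information are $H$, $h$ and $I$, and $h_2$ is the binary entropy function. Logarithms are to base 2.

## II. Semideterministic BC IE

All alphabets in this section are finite. The host $S^n$ is i.i.d. with law $p(s)>0$ and is known non-causally to the encoder. The messages $W_1$ and $W_2$ are uniform, and $W_1,W_2,S^n$ are independent. Decoder 1 observes $Y_j=\phi(X_j,S_j)$ for $j=1,\dots,n$. Decoder 2 observes the output $Z^n$ of a memoryless channel $p(z|y)$ with input $Y^n$. There is no feedback.

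We fix a function $\kappa$ on $\mathcal S$ and put $K_j=\kappa(S_j)$. This is the part of the host that must survive the attack, for example its most significant bits. A constant $\kappa$ gives Case $B'$ of [10], and the identity gives its Case $C'$, in which both decoders recover the host.

**Definition 1.** A *BC IE code* of length $n$ and rates $(R_1,R_2)$ has message sets of sizes $\lceil 2^{nR_1}\rceil$ and $\lceil 2^{nR_2}\rceil$, an encoder $X^n=f(W_1,W_2,S^n)$, and decoders $g_1,g_2$. An error occurs if

$$g_1(Y^n)\ne(W_1,W_2,S^n)\quad\text{or}\quad g_2(Z^n)\ne(W_2,K^n).$$

The distortion is $d(S^n,X^n)=\frac1n\sum_j d(S_j,X_j)$ for a given $d:\mathcal S\times\mathcal X\to[0,\infty)$.

**Definition 2.** A pair of nonnegative rates is *achievable* if some sequence of codes with these rates has vanishing error probability and $\limsup_n\mathbb{E}d(S^n,X^n)\le\Delta$. The capacity region $\mathcal C(\Delta)$ is the closure of the set of achievable pairs.

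**Definition 3.** A finitely valued tuple $(U,S,X,Y,Z)$ is *admissible* if

a) its law has the form $p(u,s,x)\,\mathbf 1\{y=\phi(x,s)\}\,p(z|y)$, and

b) $K=\kappa(S)$ is a function of $U$.

Let $\mathcal P(\Delta)$ be the set of admissible tuples in which $S$ has the host law and $\mathbb{E}d(S,X)\le\Delta$.

### A. Capacity Region

The following theorem characterizes $\mathcal C(\Delta)$.

**Theorem 1.** *Let $\mathcal R(\Delta)$ be the set of nonnegative pairs $(R_1,R_2)$ such that*

$$R_1\le H(Y|U)-H(S|U), \tag{3a}$$

$$R_2\le I(U;Z)-I(U;S) \tag{3b}$$

*for some $(U,S,X,Y,Z)\in\mathcal P(\Delta)$. Then $\mathcal C(\Delta)\subseteq\mathcal R(\Delta)$, with equality whenever $\mathcal R(\Delta)$ contains a pair with $R_2>0$. It suffices to take $|\mathcal U|\le|\mathcal X||\mathcal S|+1$.*

**Proof:** See Appendix B.

Taking $Y=X$, a constant $\kappa$ and $R_1=0$ answers the question of the introduction.

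**Corollary 1.** *The robust reversible IE capacity is*

$$\max\big\{I(U;Z)-I(U;S)\ :\ \mathbb{E}d(S,X)\le\Delta,\ \ H(X|U)\ge H(S|U)\big\},$$

*provided that this maximum over $p(u,x|s)$ is positive. Otherwise no positive rate is achievable.*

*Remarks*

- For constant $\kappa$, (3) is the inner bound of [10, Theorem 3], since $I(X,S;Y|U)=H(Y|U)$. The new part is the converse.
- The outer bound of [10, Theorem 4] replaces $U$ by $(U,V)$ in (3b) only, and can be strictly larger. Take $Y=X$, constant $U$, and $V=X$ uniform and independent of $S$, with $\Delta$ large. That bound then allows $R_1=\log|\mathcal X|-H(S)$ together with $R_2=I(X;Z)$. By (3), the sum of the rates is at most $\log|\mathcal X|-H(S)$.
- Nothing is claimed here for a noisy better channel.

### B. A Common Auxiliary Random Variable

The converse follows from an entropy inequality that does not require an i.i.d. host.

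**Theorem 2.** *Let $(M,S^n,X^n)$ be any finitely valued random variables such that $K^n$ is a function of $M$, and let $Y^n,Z^n$ be the resulting channel outputs. There is an admissible tuple $(U,S,X,Y,Z)$ with $|\mathcal U|\le|\mathcal X||\mathcal S|+1$, in which the law of $(S,X)$ is the average of the laws of $(S_j,X_j)$, such that*

$$H(Y^n|M)-H(Z^n|M)\le n\,[H(Y|U)-H(Z|U)], \tag{4a}$$

$$H(S^n|M)-H(Z^n|M)\le n\,[H(S|U)-H(Z|U)]. \tag{4b}$$

**Proof:** See Appendix A.

*Remarks*

- Each inequality alone follows from the Csiszár sum identity [14], with auxiliary $(M,Z^{j-1},Y_{j+1}^n)$ for (4a) and $(M,Z^{j-1},S_{j+1}^n)$ for (4b). The theorem supplies one $U$ for both.
- Lapidoth and Wang [13] also reduce two auxiliaries to one. Their argument uses the fact that $S$ is a function of $(S,Y)$. No such nesting holds between $S$ and $Y$ in (4).

### C. Strong Converse

Allowing a fixed probability of failure does not enlarge the region.

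**Theorem 3.** *Let $(R_1,R_2)$ be a nonnegative pair outside $\mathcal R(\Delta)$. For every sequence of codes with these rates, the probability that no error occurs and $d(S^n,X^n)\le\Delta$ tends to zero.*

**Proof:** See Appendix C.

## III. Gaussian BC IE

In this section the host is a digitized Gaussian signal. Fix $Q,N,\Delta>0$. For $\delta>0$, let

$$\mathcal S=\mathcal X=\{j\delta:\ j\in\mathbb Z,\ |j\delta|\le1/\delta\},$$

and let $[x]_\delta$ be the point of this set nearest to $x$. The host is $S=[G]_\delta$ with $G\sim\mathcal N(0,Q)$, the distortion is $(x-s)^2$, and $\kappa$ is constant. The outputs are $Y=X$ and $Z=X+\sqrt N\,\Xi$, where $\Xi$ is independent standard Gaussian noise. Denote the capacity region by $\mathcal C_\delta(\Delta)$.

**Theorem 4.** *Let $\mathcal R_{\mathrm G}(\Delta)$ be the closure of the set of nonnegative pairs such that*

$$R_1\le\log\theta, \tag{5a}$$

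$$R_2\le\frac12\log\frac{a^2Q+P+N}{\theta^2Q+N+NQ(a-\theta)^2/P} \tag{5b}$$

*for some $1\le\theta\le a$ and $P>0$ with $(a-1)^2Q+P\le\Delta$. Then $\mathcal C_\delta(\Delta)\to\mathcal R_{\mathrm G}(\Delta)$ in Hausdorff distance as $\delta\to0$.*

**Proof:** See Appendix D.

**Corollary 2.** *As $\delta\to0$, the robust reversible IE capacity tends to $C_{\mathrm G}$ in (2).*

**Proof:** The denominator in (5b) is a convex quadratic in $\theta$. It is minimized at $\theta_0=aN/(N+P)$, where the right side of (5b) equals $\frac12\log(1+P/N)$. If $\theta_0\le1$, then $\theta=1$ is best. If $\theta_0>1$, lowering $a$ to $1+P/N$ attains the same maximal value at $\theta=1$ with less distortion. So we may take $\theta=1$. The bound increases with $P$, so the distortion constraint is met with equality. Substituting $(a-1)^2Q=\rho^2\Delta$ and $P=(1-\rho^2)\Delta$ gives (2). ∎

*Remarks*

- Before quantization, the optimal auxiliary is $U=X-\theta S$. At $\theta=1$ it is the additive watermark itself.
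- For every $Q>0$, $C_{\mathrm G}$ is strictly below the dirty paper capacity $\frac12\log(1+\Delta/N)$. Indeed, the expression in (2) is at most $\frac12\log(1+(1-\rho^2)\Delta/N)$, and at $\rho=0$ it equals $\frac12\log(1+\Delta/(Q+N))$.
- For fixed $\Delta$ and $N$, (2) gives $C_{\mathrm G}\sim\sqrt{\Delta/Q}\,\log e$ as $Q\to\infty$. For $Q=100$ and $\Delta=N=1$, it is about $0.10$ bit, against $0.5$ bit without reversibility.

## Appendix

We first collect some elementary facts. For an admissible tuple, let $r_1(U)$ and $r_2(U)$ be the right sides of (3a) and (3b). Since $U\leftrightarrow Y\leftrightarrow Z$ is a Markov chain,

$$r_1(U)+r_2(U)=H(Y|U)+I(U;Z)-H(S)=H(Y)-H(S)-I(U;Y|Z). \tag{6}$$

Let $\mathcal D$ be the compact set of laws $\pi$ on $\mathcal S\times\mathcal X$ under which $\kappa(S)$ is constant. Let $\mathcal E$ be the convex hull of the points

$$\big(\pi,\ H_\pi(Y)-H_\pi(Z),\ H_\pi(S)-H_\pi(Z)\big),\qquad\pi\in\mathcal D. \tag{7}$$

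Then $\mathcal E$ is compact. It consists exactly of the points

$$\big(p(s,x),\ H(Y|U)-H(Z|U),\ H(S|U)-H(Z|U)\big)$$

that arise from admissible tuples.

**Lemma 1.**

(i) *Any admissible tuple can be replaced by one with $|\mathcal U|\le|\mathcal X||\mathcal S|+1$, the same $p(s,x)$, the same $H(S|U)-H(Z|U)$, and no smaller $H(Y|U)-H(Z|U)$. This preserves $r_2$ and does not decrease $r_1$.*

(ii) *If $R_1,R_2\ge0$ and some tuple in $\mathcal P(\Delta)$ satisfies $R_2\le r_2(U)$ and $R_1+R_2\le r_1(U)+r_2(U)$, then $(R_1,R_2)\in\mathcal R(\Delta)$.*

(iii) *Mix two admissible tuples having the host law by an independent coin, and include the coin in $U$. The distortion and $r_1$ are the corresponding averages, and $r_2$ is at least the average.*

**Proof:** (i) Increase the middle coordinate of the corresponding point of $\mathcal E$ as far as possible. The new point lies in a supporting hyperplane of $\mathcal E$, which has dimension $|\mathcal X||\mathcal S|$. By Carathéodory's theorem, it is a mixture of at most $|\mathcal X||\mathcal S|+1$ points of the form (7).

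(ii) Let $U_\lambda$ consist of an independent coin, together with $U$ with probability $\lambda$ and $K$ otherwise. Then $r_i(U_\lambda)=\lambda r_i(U)+\bar\lambda r_i(K)$ for $i=1,2$. Since

$$r_2(K)=-H(K|Z)\le0\le R_2\le r_2(U),$$

some $\lambda$ gives $r_2(U_\lambda)=R_2$. By (6) and $I(K;Y|Z)\le I(U;Y|Z)$, the sum $r_1+r_2$ has not decreased. Hence $r_1(U_\lambda)\ge R_1$.

(iii) Entropies conditioned on $U$ are averaged, $H(S)$ is fixed, and $H(Z)$ is concave. ∎

### A. Proof of Theorem 2

We begin with the recoupling step.

**Lemma 2.** *For any finitely valued $(S_1,Y_1,S_2,Y_2)$, there is a joint law with the same marginals on the four pairs*

$$(S_1,Y_1),\quad(Y_1,Y_2),\quad(Y_2,S_2),\quad(S_2,S_1)$$

*under which*

$$H(S_1,Y_2)+H(Y_1,S_2)\ge H(Y_1,Y_2)+H(S_1,S_2). \tag{8}$$

**Proof:** The laws with these four marginals form a nonempty compact set. Choose one, $p$, of maximum joint entropy.

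The law $p(y_1,s_2)\,p(s_1|y_1,s_2)\,p(y_2|y_1,s_2)$ agrees with $p$ on the triples $(S_1,Y_1,S_2)$ and $(Y_1,Y_2,S_2)$, and therefore on all four pairs. Its entropy exceeds that of $p$ by $I(S_1;Y_2|Y_1,S_2)$. This quantity must therefore vanish under $p$. Exchanging the roles of the two indices shows that $I(Y_1;S_2|S_1,Y_2)=0$ as well.

Every joint law satisfies the identity

$$\begin{aligned}
&H(S_1,Y_2)+H(Y_1,S_2)-H(Y_1,Y_2)-H(S_1,S_2)\\
&\quad=\big[I(S_1;S_2|Y_1,Y_2)+I(Y_1;Y_2|S_1,S_2)\big]\\
&\qquad-\big[I(S_1;Y_2|Y_1,S_2)+I(Y_1;S_2|S_1,Y_2)\big].
\end{aligned}$$

Indeed, each bracket expands into the sum of all four triple entropies, minus twice the joint entropy, minus the entropies of its two conditioning pairs. Under $p$, the first bracket is nonnegative and the second is zero. ∎

Fix $\alpha\in[0,1]$. A *component* $\sigma$ consists of finite alphabets, a nonempty set $\mathcal T\subseteq\mathcal S\times\mathcal Y$, a cost $c:\mathcal T\to\mathbb R$, and a channel $p(z|y)$. Define

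$$\Gamma(\sigma)=\max\big[\alpha H(Y)+\bar\alpha H(S)-H(Z)-\mathbb{E}c(S,Y)\big], \tag{9}$$

where the maximum is over all laws of $(S,Y)$ on $\mathcal T$. The product $\sigma_1\times\sigma_2$ is the component with set $\mathcal T_1\times\mathcal T_2$, cost $c_1+c_2$, and the product channel.

**Lemma 3.** $\Gamma(\sigma_1\times\dots\times\sigma_n)=\sum_{j=1}^n\Gamma(\sigma_j)$.

**Proof:** Product laws give "$\ge$". A product of components is a component, so by induction it suffices to prove "$\le$" for $n=2$.

Take a maximizing law for $\sigma_1\times\sigma_2$. Its objective is

$$F=\alpha H(Y_1,Y_2)+\bar\alpha H(S_1,S_2)-H(Z_1,Z_2)-\mathbb{E}c_1-\mathbb{E}c_2 .$$

The law of $(Z_1,Z_2)$ is determined by that of $(Y_1,Y_2)$. Thus both $F$ and the support constraints depend only on the four marginals in Lemma 2, and we may assume that (8) holds. Generate $Z_1,Z_2$ from the recoupled $Y_1,Y_2$ through the product channel.

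Given any value of $Z_1$, the pair $(S_2,Y_2)$ lies in $\mathcal T_2$, and $Z_2$ is the output of the second channel with input $Y_2$. The analogous statement holds for the first component given any value of $Y_2$, or of $S_2$. Averaging (9) over these values gives

$$\begin{aligned}
\Gamma(\sigma_2)&\ge\alpha H(Y_2|Z_1)+\bar\alpha H(S_2|Z_1)-H(Z_2|Z_1)-\mathbb{E}c_2,\\
\Gamma(\sigma_1)&\ge\alpha H(Y_1|Y_2)+\bar\alpha H(S_1|Y_2)-H(Z_1|Y_2)-\mathbb{E}c_1,\\
\Gamma(\sigma_1)&\ge\alpha H(Y_1|S_2)+\bar\alpha H(S_1|S_2)-H(Z_1|S_2)-\mathbb{E}c_1.
\end{aligned}$$

In each line the entropy coefficients sum to zero, so the conditional entropies may be replaced by joint entropies. Add the three lines with weights $1,\alpha,\bar\alpha$. The terms $H(Z_1,Y_2)$ and $H(Z_1,S_2)$ cancel, leaving

$$\begin{aligned}
\Gamma(\sigma_1)+\Gamma(\sigma_2)\ge{}&\alpha^2H(Y_1,Y_2)+\bar\alpha^2H(S_1,S_2)+\alpha\bar\alpha\big[H(S_1,Y_2)+H(Y_1,S_2)\big]\\
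&-H(Z_1,Z_2)-\mathbb{E}c_1-\mathbb{E}c_2 .
\end{aligned}$$

By (8), the right side is at least $F$. ∎

We now prove Theorem 2. Let $\bar\pi$ be the average law of $(S_j,X_j)$, and let $nA$ and $nB$ be the left sides of (4a) and (4b). By Lemma 1(i), it suffices to show that $(\bar\pi,A,B)$ belongs to the closed convex set

$$\mathcal E+\big(\{0\}\times(-\infty,0]^2\big).$$

Suppose it does not, and separate it strictly from this set by a linear functional. The coefficients of the last two coordinates must be nonnegative. They cannot both vanish, because $\bar\pi$ is a mixture of point masses and hence the first coordinate of a point of $\mathcal E$. After normalization, there are $\alpha\in[0,1]$ and $c:\mathcal S\times\mathcal X\to\mathbb R$ such that

$$\alpha A+\bar\alpha B-\mathbb{E}_{\bar\pi}c\ >\ \gamma:=\max_{\pi\in\mathcal D}\big[\alpha H_\pi(Y)+\bar\alpha H_\pi(S)-H_\pi(Z)-\mathbb{E}_\pi c\big]. \tag{10}$$

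For each value $k$ of $\kappa$, define a component $\sigma_k$ with channel $p(z|y)$ by

$$\mathcal T_k=\{(s,\phi(x,s)):\kappa(s)=k,\ x\in\mathcal X\},\qquad c_k(s,y)=\min_{x:\,\phi(x,s)=y}c(s,x).$$

Choosing a minimizing $x$ for each $(s,y)$ shows that $\Gamma(\sigma_k)\le\gamma$.

A value $M=m$ determines $K^n=k^n$. Given this value, $(S_j,Y_j)\in\mathcal T_{k_j}$ and $c(S_j,X_j)\ge c_{k_j}(S_j,Y_j)$ for all $j$. Lemma 3, applied to $\sigma_{k_1}\times\dots\times\sigma_{k_n}$, yields

$$\alpha H(Y^n|M=m)+\bar\alpha H(S^n|M=m)-H(Z^n|M=m)-\sum_{j=1}^n\mathbb{E}[c(S_j,X_j)\mid M=m]\le n\gamma .$$

Averaging over $m$ and dividing by $n$ contradicts (10). ∎

### B. Proof of Theorem 1

The cardinality bound is Lemma 1(i).

#### 1) Achievability

The code is essentially that of [10, Theorem 3]. We give the argument to cover a nonconstant $\kappa$ and the boundary of the region.

If $\mathcal R(\Delta)$ contains a pair with $R_2>0$, then it contains $(R_2/2,R_2/2)$ by Lemma 1(ii). So some tuple in $\mathcal P(\Delta)$ has $r_1,r_2>0$. By mixing with this tuple, every point of $\mathcal R(\Delta)$ is a limit of nonnegative pairs that satisfy (3) strictly. Fix such a pair and its tuple, and choose $R'$ with

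$$I(U;S)<R'<I(U;Z)-R_2.$$

We use robust typicality and its standard lemmas [20, Chs. 2–3], with parameter $\epsilon$ at the decoders and a smaller parameter at the encoder. Below, $\epsilon'\to0$ as $\epsilon\to0$.

- **Code construction:** Draw sequences $u^n(w_2,l)$, $1\le l\le\lceil2^{nR'}\rceil$, independently from $\prod_jp(u_j)$. For each $(w_2,l,s^n,w_1)$, independently draw $x^n(w_2,l,s^n,w_1)$ from $\prod_jp(x_j|u_j(w_2,l),s_j)$.

- **Encoding:** Let $L$ be the first index for which $u^n(W_2,L)$ is jointly typical with $S^n$, and send $x^n(W_2,L,S^n,W_1)$. If there is no such index, send a fixed sequence.

- **Decoder 1:** Find the unique $(w_2,l)$ whose $u^n$ is jointly typical with $Y^n$. Then find the unique $(w_1,s^n)$ for which $(u^n,s^n,Y^n)$ is typical and $\phi$ maps $(x^n(w_2,l,s^n,w_1),s^n)$ to $Y^n$.

- **Decoder 2:** Find the unique $(w_2,l)$ whose $u^n$ is jointly typical with $Z^n$, and read $K^n$ from $u^n$. A typical pair $(u^n,s^n)$ contains no letter pair of probability zero, so the correct $u^n$ gives $K^n$ exactly.

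- **Probability of error:** Since $R'>I(U;S)$, the covering and conditional typicality lemmas show that, with probability tending to one, $L$ exists and the true sequences are jointly typical.

  When a given $u^n$-codeword is not selected, the encoder sends what it would have sent with that codeword deleted. The latter sequence is independent of the codeword. Hence the probability that some unselected codeword is typical with $Z^n$ is at most $2^{n(R_2+R'-I(U;Z)+\epsilon')}$. The same bound holds for $Y^n$, because $I(U;Y)\ge I(U;Z)$.

  In the second step of Decoder 1, at most $2^{n(R_1+H(S|U,Y)+\epsilon')}$ wrong pairs pass the typicality test. Each reproduces $Y^n$ with probability at most $2^{-n(H(Y|U,S)-\epsilon')}$. Since $H(Y|U,S)-H(S|U,Y)=r_1(U)>R_1$, all error probabilities vanish for small $\epsilon$.

- **Average distortion:** A typical pair $(S^n,X^n)$ has distortion at most $(1+\epsilon)\Delta$, and $d$ is bounded. Select codebooks for which the probability of error or atypicality vanishes, and let $\epsilon\to0$ slowly with $n$.

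#### 2) Converse

Take a sequence of codes as in Definition 2, and put $M=(W_2,K^n)$. Fano's inequality gives $H(W_1,S^n|Y^n)=o(n)$ and $H(M|Z^n)=o(n)$. Together with the independence of $W_1,W_2,S^n$, this yields

$$H(Y^n|M)\ge n[R_1+H(S|K)]-o(n), \tag{11a}$$

$$I(M;Z^n)\ge n[R_2+H(K)]-o(n), \tag{11b}$$

$$H(S^n|M)\ge nH(S|K)-o(n). \tag{11c}$$

Let $(U,S,X,Y,Z)$ be the tuple supplied by Theorem 2. Then

$$\begin{aligned}
n[R_2+H(S)]&\overset{(a)}{\le}H(Z^n)+H(S^n|M)-H(Z^n|M)+o(n)\\
&\overset{(b)}{\le}n[H(Z)+H(S|U)-H(Z|U)]+o(n),\\[4pt]
n[R_1+R_2+H(S)]&\overset{(c)}{\le}H(Z^n)+H(Y^n|M)-H(Z^n|M)+o(n)\\
&\overset{(d)}{\le}n[H(Z)+H(Y|U)-H(Z|U)]+o(n),
\end{aligned}$$

where

(a) is the sum of (11b) and (11c),

(b) uses (4b) and $H(Z^n)\le nH(Z)$, which holds by subadditivity and concavity of entropy,

(c) is the sum of (11a) and (11b), and

(d) uses (4a) and the same bound on $H(Z^n)$.

The tuples obtained for different $n$ can be placed on one finite alphabet, so their laws converge along a subsequence. The limit has $H(K|U)=0$, the host law for $S$, and $\mathbb{E}d(S,X)\le\Delta$. It therefore belongs to $\mathcal P(\Delta)$. By (6), it satisfies $R_2\le r_2(U)$ and $R_1+R_2\le r_1(U)+r_2(U)$.

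Lemma 1(ii) now gives $(R_1,R_2)\in\mathcal R(\Delta)$. The cardinality bound makes $\mathcal R(\Delta)$ closed, so $\mathcal C(\Delta)\subseteq\mathcal R(\Delta)$. ∎

### C. Proof of Theorem 3

We combine Theorem 2 with the blowing-up method of Ahlswede, Gács and Körner [21], in the following form [22].

**Lemma 4.** *For each $\eta>0$ there is a sequence $\xi_n\to0$ with the following property. If a subset of $\mathcal Z^n$ has probability at least $\eta$ under a product measure, then its Hamming neighborhood of radius $n^{2/3}$ has probability at least $1-\xi_n$.*

Suppose the probability in Theorem 3 is at least $3\eta>0$ for infinitely many $n$. For these $n$, let $\mathcal G$ be the set of triples $(w_1,w_2,s^n)$ such that

- each letter frequency of $s^n$ is within $n^{-1/3}$ of $p(s)$,
- the distortion is at most $\Delta$ and Decoder 1 is correct, and
- Decoder 2 is correct with conditional probability at least $\eta$.

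Then $\Pr(\mathcal G)\ge2\eta-o(1)$. Condition $(W_1,W_2,S^n)$ on $\mathcal G$, leave the channel unchanged, and put $M=(W_2,K^n)$. We show that (11) holds under the new law, with $H(K)$ and $H(S|K)$ still computed from the host law.

Every triple now has probability at most $2^{-n[R_1+R_2+H(S)]+o(n)}$. Therefore

$$H(M)+H(S^n|M)+H(W_1|M,S^n)\ge n[R_1+R_2+H(S)]-o(n).$$

The average law of $S_j$ tends to $p(s)$. By subadditivity and concavity, the three terms on the left are at most $n[R_2+H(K)]$, $nH(S|K)$ and $nR_1$, respectively, up to $o(n)$. These bounds add up to the right side, so each term equals its bound up to $o(n)$. This gives (11c). It also gives (11a), because Decoder 1 is now always correct.

For (11b), it remains to show that $H(M|Z^n)=o(n)$. List the outputs of $g_2$ on the Hamming ball of radius $n^{2/3}$ around $Z^n$. This list has size $2^{o(n)}$. By Lemma 4, applied for each triple in $\mathcal G$, it contains $M$ with probability at least $1-\xi_n$. Hence

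$$H(M|Z^n)\le1+o(n)+\xi_n\,O(n)=o(n).$$

Theorem 2 applies to the conditioned law. The converse in Appendix B, from (11) onward, gives $(R_1,R_2)\in\mathcal R(\Delta)$, a contradiction. ∎

### D. Proof of Theorem 4

For a nondegenerate Gaussian variable $V$, a Riemann sum gives $H([V]_\delta)+\log\delta\to h(V)$, the clipped tails being negligible. Also, $[V]_\delta\to V$ almost surely and in mean square.

#### 1) Achievability

Fix $(\theta,a,P)$ as in the theorem. Let $V\sim\mathcal N(0,P)$ be independent of $(G,\Xi)$, and put

$$X_0=aG+V,\qquad U_0=X_0-\theta G,\qquad Z_0=X_0+\sqrt N\,\Xi .$$

Since $X_0=\theta G+U_0$, we have $h(X_0|U_0)-h(G|U_0)=\log\theta$. With $\tau=\operatorname{Var}(G|U_0)=QP/(P+(a-\theta)^2Q)$,

$$I(U_0;Z_0)-I(U_0;G)=\frac12\log\frac{a^2Q+P+N}{\theta^2\tau+N}-\frac12\log\frac Q\tau,$$

which is the right side of (5b).

Take $S=[G]_\delta$, $X=[X_0]_\delta$ and $U=[U_0]_\delta$. Mutual information is lower semicontinuous under weak convergence. Together with data processing, this gives

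$$I(U;S)\to I(U_0;G),\qquad I(U;X)\to I(U_0;X_0),\qquad\liminf_{\delta\to0}I(U;Z)\ge I(U_0;Z_0).$$

Also, $H(X)-H(S)\to h(X_0)-h(G)$. Thus $r_1(U)\to\log\theta$, the lower limit of $r_2(U)$ is at least the right side of (5b), and the distortion tends to $(a-1)^2Q+P$.

A choice with $a=\theta$ slightly above 1 and small $P$ has both rates positive and distortion strictly below $\Delta$. Mix it in with weight $t>0$. For any nonnegative pair satisfying (5) and all small $\delta$, the pair $(1-t)(R_1,R_2)$ then satisfies (3) strictly with distortion below $\Delta$. The inequalities remain strict if Decoder 2 uses a sufficiently fine finite quantizer, so the code of Appendix B applies. Hence the distance from each point of $\mathcal R_{\mathrm G}(\Delta)$ to $\mathcal C_\delta(\Delta)$ tends to zero.

#### 2) Converse

Write $\mathsf N(V^n)=2^{2h(V^n|W_2)/n}/(2\pi e)$ for the conditional entropy power.

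**Lemma 5.** *Let $\tilde X^n,\tilde S^n$ have finite second moments and finite differential entropies given each value of $W_2$. Let $\Xi^n$ be standard Gaussian and independent of $(\tilde X^n,\tilde S^n,W_2)$. For all $v\ge N$ and $b\ne0$,*

$$\mathsf N(\tilde X^n+\sqrt N\,\Xi^n)\ \ge\ \Big(1-\frac Nv\Big)\mathsf N(\tilde X^n)+\frac{N\,b^2\,\mathsf N(\tilde S^n)}{v+P_b},$$

*where $P_b=\frac1n\mathbb{E}\|\tilde X^n-b\tilde S^n\|^2$.*

**Proof:** Put $V^n=\tilde X^n+\sqrt v\,\Xi^n$. Costa's inequality [19] states that the entropy power of a random vector plus independent white Gaussian noise is concave in the noise variance. Apply it for each value of $W_2$, and average using the convexity of $(x,y)\mapsto\log(\lambda2^x+\bar\lambda2^y)$. This gives

$$\mathsf N(\tilde X^n+\sqrt N\,\Xi^n)\ge\Big(1-\frac Nv\Big)\mathsf N(\tilde X^n)+\frac Nv\,\mathsf N(V^n).$$

The dirty paper bound at noise variance $v$ is

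$$\begin{aligned}
h(b\tilde S^n|W_2)-h(V^n|W_2)&=h(b\tilde S^n|V^n,W_2)-h(V^n|\tilde S^n,W_2)\\
&\le h(b\tilde S^n-V^n)-h(\sqrt v\,\Xi^n)\\
&\le\frac n2\log\frac{v+P_b}{v}.
\end{aligned}$$

Thus $\mathsf N(V^n)\ge v\,b^2\,\mathsf N(\tilde S^n)/(v+P_b)$, and the lemma follows. ∎

Take an achievable pair for a fixed $\delta$ and a corresponding sequence of codes. Let $\tilde X^n=X^n+T^n$ and $\tilde S^n=S^n+\hat T^n$, where all coordinates of $T^n,\hat T^n$ are uniform on $[-\delta/2,\delta/2]$ and independent of everything else. Then

$$\mathsf N(\tilde S^n)=Q_\delta:=\frac{\delta^2\,2^{2H(S)}}{2\pi e},$$

and $Q_\delta\to Q$ as $\delta\to0$. Inequalities (11a) and (11b), together with the Gaussian bound on entropy, give

$$Q_\delta\,2^{2R_1-o(1)}\le\mathsf N(\tilde X^n)\le\tfrac1n\mathbb{E}\|\tilde X^n\|^2, \tag{12a}$$

$$2^{2R_2-o(1)}\,\mathsf N(Z^n)\le\tfrac1n\mathbb{E}\|X^n\|^2+N. \tag{12b}$$

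Since $\mathsf N(Z^n)\ge N$, the regions $\mathcal C_\delta(\Delta)$ are uniformly bounded for small $\delta$. Moreover,

$$h(Z^n+T^n|W_2)-h(Z^n|W_2)=I(T^n;Z^n+T^n|W_2)\le I(T^n;T^n+\sqrt N\,\Xi^n),$$

and therefore

$$\mathsf N(\tilde X^n+\sqrt N\,\Xi^n)\le\Big(1+\frac{\delta^2}{12N}\Big)\mathsf N(Z^n). \tag{13}$$

Now let $(R_1,R_2)$ be a limit of achievable pairs along a sequence $\delta\to0$, and put $\theta=2^{R_1}$. Pass to subsequences, first in $n$ and then in $\delta$, along which the time averages of $\mathbb{E}S_j^2$, $\mathbb{E}S_jX_j$ and $\mathbb{E}X_j^2$ converge. Their limits can be written as $Q$, $aQ$ and $a^2Q+P$, where $P\ge0$ and $(a-1)^2Q+P\le\Delta$. Then $P_b\to P+(a-b)^2Q$, and (12a) gives

$$\theta^2Q\le a^2Q+P\le(\sqrt Q+\sqrt\Delta)^2. \tag{14}$$

We also have

$$\sup_{b\ne0}\frac{b^2Q}{v+P+(a-b)^2Q}=1+\frac{a^2Q}{v+P}.$$

The supremum is attained at $b=a+(v+P)/(aQ)$ if $a\ne0$, and is approached as $|b|\to\infty$ otherwise. Combining Lemma 5 with (12) and (13), we obtain

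$$2^{2R_2}\le\frac{a^2Q+P+N}{\theta^2Q+N+NQ\Big[\dfrac{a^2}{v+P}-\dfrac{\theta^2}{v}\Big]}\qquad\text{for all }v\ge N. \tag{15}$$

Replacing $a$ by $|a|$ preserves (14), (15) and the distortion constraint, so assume $a\ge0$.

If $R_2=0$, then $\theta\le1+\sqrt{\Delta/Q}$ by (14). Such pairs lie in $\mathcal R_{\mathrm G}(\Delta)$, as is seen by taking $a=\theta$ and small $P$ in (5) and passing to the closure.

Suppose $R_2>0$. At $v=N$, (15) reads $2^{2R_2}\le1+P/N$, so $P>0$. There are three cases.

1. **$a\le\theta$.** Put $a'=\theta$ and $P'=a^2Q+P-\theta^2Q$. Letting $v\to\infty$ in (15) shows that $P'>0$ and gives (5b) for $(\theta,a',P')$. The distortion has decreased by $2(\theta-a)Q$.

2. **$aN/(N+P)\le\theta<a$.** Then $v=\theta P/(a-\theta)$ is at least $N$. At this $v$ the bracket in (15) equals $(a-\theta)^2/P$, which gives (5b).

3. **$\theta<aN/(N+P)$.** Put $\theta'=aN/(N+P)$, so that $\theta<\theta'<a$. The right side of (5b) at $(\theta',a,P)$ equals $\frac12\log(1+P/N)$, which is at least $R_2$. Also, $R_1<\log\theta'$.

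In every case $(R_1,R_2)\in\mathcal R_{\mathrm G}(\Delta)$. Together with achievability and uniform boundedness, this proves convergence in Hausdorff distance. ∎
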